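\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\CQA}[1]{\mathsf{\sharp CERTAINTY}({#1})}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\db}{\mathbf{db}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\rset}[1]{\mathsf{rset}({#1})}
\newcommand{\skBCQ}{\mathsf{skBCQ}}
\newcommand{\FP}{\mathbf{FP}}
\newcommand{\sharpP}{\sharp\mathbf{P}}
\newcommand{\hyp}{\mathbf{coNP}\not\subseteq\mathbf{NP}/\mathrm{poly}}
\newcommand{\PM}{\mathsf{pm}}
\newcommand{\ul}{\underline}
\title{Padding, Self-Joins, and Many-One Reductions\\ in Counting Database Repairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The corrigendum [Wijsen, arXiv, 2019] uses two count-preserving reductions: from the self-join-free version of a minimal query to the query itself, and from a query to its padded unirelational encoding.
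We show that neither can be reversed in general: the first assuming $\hyp$, the second unconditionally.
A different padding makes the second reversible for all Boolean conjunctive queries.
Assuming $\hyp$, we also determine for which self-join-free simple-key queries repair counting can be compressed to a size polylogarithmic in the number of repairs.
This dichotomy extends to minimal simple-key queries with self-joins if the key graph is acyclic and no key is a constant, but its criterion fails for a cyclic query with two atoms.
\end{abstract}

\section{The Question}

Wijsen's corrigendum~\cite{W19} to~\cite{MW14} establishes, for every minimal simple-key query~$q$, the reductions
\begin{equation}\label{eq:chain}
q'\ \le\ q\ \le\ \enc^{\ast}(q).
\end{equation}
We ask whether they can be reversed.

The notation is as follows.
Queries are Boolean conjunctive queries over a fixed schema~$\bfS$, and may contain constants.
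Every relation name has a nonempty primary key, which is underlined.
The class $\skBCQ$ consists of the queries whose keys have a single position.
A \emph{block} of a database $\db$ is a maximal set of facts with the same relation name and key.
A \emph{repair} takes one fact from each block, and $\rset{\db}$ is the set of repairs.
The problem $\CQA{q}$ asks for the number $\sharp_q(\db)$ of repairs that satisfy~$q$.
We write $p\le q$ if some polynomial-time function $g$ satisfies $\sharp_p(\db)=\sharp_q(g(\db))$ for all~$\db$.
All many-one reductions constructed in~\cite{W19} are of this count-preserving kind.

A query $q$ is \emph{minimal} if no two of its atoms share both relation name and key, and no substitution maps $q$ to a proper subset of itself.
The self-join-free query $q'$ is obtained by giving each atom of $q$ its own relation name.
Let $k$ and $m$ be the largest numbers of key and non-key positions in~$\bfS$, and let $N$ be a new relation name with $k+1$ key and $m$ non-key positions.
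Both $\enc(q)$ and $\enc^{\ast}(q)$ replace each atom $R(\ul{\vec x},\vec y)$ by $N(\ul{R,\vec x,\vec 0},\vec y,\vec z)$.
The padding $\vec z$ consists of zeros in $\enc(q)$~\cite[Definition~3]{MW14}, and of fresh variables in $\enc^{\ast}(q)$~\cite{W19}.

\begin{example}\label{ex:q1}
Let $\bfS=\{R,S,T,U\}$. We have
\begin{eqnarray*}
q_1&=&\{R(\ul{0},x),\ S(\ul{x},0),\ T(\ul{0},y,z),\ U(\ul{y})\},\\
\enc(q_1)&=&\{N(\ul{R,0},x,0),\ N(\ul{S,x},0,0),\ N(\ul{T,0},y,z),\ N(\ul{U,y},0,0)\},\\
\enc^{\ast}(q_1)&=&\{N(\ul{R,0},x,z_1),\ N(\ul{S,x},0,z_2),\ N(\ul{T,0},y,z),\ N(\ul{U,y},z_3,z_4)\}.
\end{eqnarray*}
All three counting problems are in $\FP$. Nevertheless, neither encoding reduces to~$q_1$, as we will see.
\qed
\end{example}

The reductions~\eqref{eq:chain} come from the proofs of~\cite[Lemmas~1 and~2]{W19}.
Those proofs also show that the three problems lie on the same side of the $\FP$-$\sharpP$-dichotomy, so that dichotomy cannot tell them apart.
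The retracted~\cite[Lemma~7]{MW14} claimed $\enc(q)\le q$.
The corrigendum refutes this assuming $\FP\neq\sharpP$, and does not say whether the claim holds for~$\enc^{\ast}$.

Section~\ref{sec:padding} refutes the claim for both encodings without any assumption, and proves it for a third encoding.
Section~\ref{sec:invariant} shows that $\le$ preserves a form of compressibility.
Assuming $\hyp$, Section~\ref{sec:dichotomy} characterizes the compressible queries in two subclasses of $\skBCQ$, one of which is the class of all its self-join-free queries.
Under the same assumption, Section~\ref{sec:selfjoins} derives that $q\le q'$ can fail, and that the $\sharpP$-hard queries of $\skBCQ$ fall into infinitely many $\le$-equivalence classes.

The closest earlier work is by Calautti, Console, and Pieris~\cite{CCP19}, who study repair counting under parsimonious logspace reductions and prove completeness for subclasses of~$\sharpP$.
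Compression of counting problems was formalized by Lokshtanov et al.~\cite{LMSZ}, who applied it to graph problems.
We know of no earlier classification of queries by the compressibility of repair counting.

\section{The Padding}\label{sec:padding}

The encodings in Example~\ref{ex:q1} attain every positive integer on a small database, whereas $q_1$ misses most of them.
Logarithms are in base~$2$, and $[n]=\{1,\dots,n\}$.

\begin{lemma}\label{lem:all}
Let $p$ be $\enc(q_1)$ or $\enc^{\ast}(q_1)$.
Every $X\in[2^s]$ equals $\sharp_p(\db)$ for some database $\db$ of size polynomial in~$s$.
\end{lemma}
\begin{proof}
Let $\pi_1<\pi_2<\cdots$ be the primes, and let $\pi_0=1$.
Take the largest $r\ge0$ with $r\pi_0\cdots\pi_r\le X$, and put $P=\pi_0\cdots\pi_r$. Then $r\le s$.
For $j\in[r]$, choose $0\le a_j<\pi_j$ with $a_jP/\pi_j\equiv X\pmod{\pi_j}$.
The sum of these $r$ numbers $a_jP/\pi_j$ is congruent to $X$ modulo~$P$, and is at most $rP\le X$. Hence
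$$X=\sum_{j=0}^{r}a_j\frac{P}{\pi_j}\qquad\text{for some integer }0\le a_0\le X/P<(r+1)\pi_{r+1}.$$
By Chebyshev's bound on the primes, all $a_j$ and $\pi_j$ are polynomial in~$s$.

For $p=\enc^{\ast}(q_1)$, let $\db$ contain $N(\ul{T,0},0,0)$, $N(\ul{U,0},0,0)$, and, for $0\le j\le r$, the facts
$$N(\ul{R,0},j,c)\quad(1\le c\le a_j)\qquad\text{and}\qquad N(\ul{S,j},c,0)\quad(0\le c<\pi_j).$$
A repair that contains $N(\ul{R,0},j,c)$ satisfies $p$ exactly when it contains $N(\ul{S,j},0,0)$.
There are $P/\pi_j$ such repairs for each pair $(j,c)$, so $\sharp_p(\db)=X$.
For $p=\enc(q_1)$, use this database with $R,S$ exchanged for $T,U$ and vice versa.
\end{proof}

\begin{lemma}\label{lem:few}
Fix an integer $c\ge1$.
Only $o(2^s)$ integers in $[2^s]$ equal $\sharp_{q_1}(\db)$ for some database $\db$ with at most $s^c$ facts.
\end{lemma}
\begin{proof}
Let $\db$ have at most $n=s^c$ facts, and let $X=\sharp_{q_1}(\db)\in[2^s]$.
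Let $e$ be the number of facts $T(\ul{0},b,b')\in\db$ with $U(\ul{b})\in\db$.
Mark every block that contains a fact $S(\ul{b},0)$ with $R(\ul{0},b)\in\db$, and let $e'$ be the number of marked singleton blocks.
Let $n_1,n_2,\dots$ be the sizes of the non-singleton blocks, leaving out the $R$-block and the $T$-block with key~$0$. Then
$$X=e\cdot\Big(\prod_i n_i\Big)\cdot\Big(e'+\sum_{i\text{ marked}}\frac1{n_i}\Big).$$
As $X\neq0$, we have $e\ge1$ and the last factor is at least $1/n$.
So $X$ is determined by $e,e'\le n$ and by two multisets over $\{2,\dots,n\}$, the marked and the unmarked sizes, whose joint product is at most $n2^s$.

We count such pairs of multisets by Rankin's trick for smooth numbers.
Let $\sigma=1-1/(2c)$, and give a pair with product $Q$ the weight $(n2^s/Q)^{\sigma}$.
The pairs to be counted have weight at least~$1$, and the total weight of all pairs is
$$(n2^s)^{\sigma}\prod_{d=2}^{n}(1-d^{-\sigma})^{-2}\ \le\ n2^{\sigma s}\exp\Big(4\sum_{d=2}^{n}d^{-\sigma}\Big)\ \le\ n2^{\sigma s}\exp(8c\sqrt s).$$
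Here we used $-\ln(1-x)\le 2x$ for $0\le x\le 2^{-1/2}$, and $\sum_{d=2}^n d^{-\sigma}\le n^{1-\sigma}/(1-\sigma)$.
This leaves $2^{\sigma s+O(\sqrt s)}=o(2^s)$ possible values for~$X$.
\end{proof}

\begin{theorem}\label{thm:padding}
$\enc(q_1)\not\le q_1$ and $\enc^{\ast}(q_1)\not\le q_1$.
This remains true if reductions may be arbitrary functions with polynomially bounded output size.
\end{theorem}
\begin{proof}
Applied to the databases of Lemma~\ref{lem:all}, a reduction would realize all of $[2^s]$ as values of $\sharp_{q_1}$ on databases of size polynomial in~$s$.
This contradicts Lemma~\ref{lem:few}.
\end{proof}

Padding with variables lets a block hold several copies of a relevant fact, and padding with zeros lets an all-key fact be absent from a repair.
The next encoding avoids both effects.

\begin{definition}
If $R$ has $m_R\ge1$ non-key positions, its last position has \emph{width} $m-m_R+1$.
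All other positions of $\bfS$ have width~$1$.
For a variable $y$ of $q$, let $w(y)$ be the least width of a position at which $y$ occurs, and let $\hat y$ be $y$ followed by $w(y)-1$ fresh variables.
For a constant $c$, let $\hat c=c$.
The query $\enc^{\dagger}(q)$ has one $N$-atom for each atom of~$q$, with the same key as in $\enc(q)$.
A symbol $s$ at a non-key position of width $d$ is replaced by $\hat s$, extended with zeros to length~$d$.
An all-key atom is padded with $m$ fresh variables.
\end{definition}

\begin{theorem}
For every Boolean conjunctive query $q$, with simple or composite keys, $q\le\enc^{\dagger}(q)$ and $\enc^{\dagger}(q)\le q$.
\end{theorem}
\begin{proof}
The first reduction is that of~\cite[Lemma~2]{W19}: map $R(\ul{\vec a},\vec b)$ to $N(\ul{R,\vec a,\vec 0},\vec b,\vec 0)$.
This induces a bijection between repairs.
A satisfying valuation of $q$ extends to one of $\enc^{\dagger}(q)$ by sending the new variables to~$0$, and a satisfying valuation of $\enc^{\dagger}(q)$ restricts to one of~$q$.

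For the second reduction, identify nonempty sequences of constants that differ only in trailing zeros.
Fix a polynomial-time injection $\langle\cdot\rangle$ from the resulting classes to constants, with $\langle c\rangle=c$ for the constants $c$ of~$q$.
Let $\db$ be a set of $N$-facts.
Call a block \emph{proper} if its key is $(R,\vec a,\vec 0)$, where $R\in\bfS$ and $\vec a$ has the length of the key of~$R$.
No atom of $\enc^{\dagger}(q)$ can be mapped into an improper block.
Decode each fact of a proper block as an $R$-fact, in which a position of width $d$ receives the code of the $d$ corresponding values.
If $R$ is all-key, the non-key values are dropped.
Let $\db_1$ be the result.

Each repair $\rep$ of $\db$ decodes to a repair $\rep_1$ of $\db_1$.
Each $\rep_1$ arises $M$ times, where $M$ is the product of the sizes of the improper blocks and of the blocks decoded as all-key facts.
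If $\theta$ maps $\enc^{\dagger}(q)$ into $\rep$, then $y\mapsto\langle\theta(\hat y)\rangle$ maps $q$ into~$\rep_1$.
Conversely, let $\theta_1$ map $q$ into~$\rep_1$.
Since $y$ occurs at a position of width $w(y)$, the constant $\theta_1(y)$ is the code of a sequence of length $w(y)$, which we take as $\theta(\hat y)$.
The padding variables of all-key atoms take their values from~$\rep$.
Then $\theta$ maps $\enc^{\dagger}(q)$ into~$\rep$.
Hence $\sharp_{\enc^{\dagger}(q)}(\db)=M\cdot\sharp_q(\db_1)$.

It remains to produce the factor~$M$. If $m=0$, then $M=1$.
Otherwise, pick $R\in\bfS$ with a non-key position.
If $R$ occurs in $q$ but not in $\db_1$, both counts are~$0$.
In the other cases, for each block that contributes to~$M$, add to $\db_1$ an $R$-block of the same size, using distinct fresh constants for its key and for all its non-key values.
The new facts do not change the truth of $q$ in any repair: if $R$ occurs in~$q$, they can be mapped homomorphically onto an $R$-fact of~$\rep_1$.
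\end{proof}

\section{The Invariant}\label{sec:invariant}

Theorem~\ref{thm:padding} concerns problems in~$\FP$.
To separate $\sharpP$-hard problems, we use that a reduction cannot greatly increase the number of repairs.

An \emph{oracle algorithm}, called an oracle communication protocol in~\cite{DvM14}, is a deterministic polynomial-time algorithm that exchanges messages with an oracle.
The oracle has unlimited computing power but does not see the input.
The \emph{cost} is the number of bits sent to the oracle.

\begin{definition}
Let $\ell(\db)=2+\log|\rset{\db}|$.
A query $q$ is \emph{compressible} if, for some constant~$c$, $\CQA{q}$ has an oracle algorithm of cost $O(\ell(\db)^c)$.
\end{definition}

For a database with $n$ facts and $b\ge1$ violated keys, $\ell=O(b\log n)$.
So compressibility says that preprocessing reduces a large, mostly consistent database to a small residual problem.
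A polynomial compression with parameter $\ell$ in the sense of~\cite{LMSZ} is an oracle algorithm with one message.
Our upper bounds need only one message, and our lower bounds allow any number.

\begin{lemma}\label{lem:invariant}
If $p\le q$ and $\CQA{q}$ has an oracle algorithm of cost $O(\ell^c)$, then so has $\CQA{p}$.
\end{lemma}
\begin{proof}
Let $\db$ have size~$n$. If $|\rset{\db}|\le n$, inspect all repairs.
Otherwise $\log n\le\ell(\db)$. Compute the image $\db_1$ of $\db$ under the reduction.
If no valuation maps $q$ onto a consistent subset of $\db_1$, return~$0$.
If one does, at least a fraction $|\db_1|^{-|q|}$ of the repairs of $\db_1$ contain this subset. Thus
$$|\rset{\db_1}|\ \le\ |\db_1|^{|q|}\cdot\sharp_q(\db_1)\ =\ |\db_1|^{|q|}\cdot\sharp_p(\db)\ \le\ n^{O(1)}\cdot|\rset{\db}|.$$
So $\ell(\db_1)=O(\ell(\db))$, and we run the given algorithm on~$\db_1$.
\end{proof}

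Our lower bounds start from the following consequence of known results.
We write $\PM(G)$ for the number of perfect matchings of~$G$.

\begin{lemma}\label{lem:source}
Assume $\hyp$.
Neither of the following problems has an oracle algorithm of cost polynomial in $n+\log t$, where $n\ge2$.
\begin{enumerate}
\item[(a)] Given loop-free directed graphs $G_1,\dots,G_t$ on $[n]$, decide whether one of them has a Hamiltonian path from $1$ to~$n$.
\item[(b)] Given bipartite graphs $G_1,\dots,G_t$ of maximum degree at most~$3$, each with left vertices $[n]$ and right vertices $[n]$, compute $\sum_i\PM(G_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Complementary Witness Lemma of~\cite{DvM14}, which extends~\cite{FS11}, states the following for a language $L$ and a polynomially bounded function $t(s)\ge1$.
If an oracle algorithm of cost $O(t(s)\log t(s))$ decides whether at least one of $t(s)$ strings of length $s$ belongs to~$L$, then $L\in\mathbf{coNP}/\mathrm{poly}$.
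A cost polynomial in $s+\log t$ meets this bound when $t$ is a large enough power of~$s$.
Such a cost is therefore impossible for $\mathbf{NP}$-complete~$L$, which proves~(a).

For (b), let $\varphi_1,\dots,\varphi_t$ be CNF formulas of length~$s$.
By~\cite[Lemma~3.1]{V79}, one can compute in polynomial time a matrix $A_i$ over $\{-1,0,1,2,3\}$ whose permanent is a power of $4$ times the number of satisfying assignments of~$\varphi_i$.
Let $d=s^{O(1)}$ bound the orders of these matrices, and replace every entry $-1$ by~$\xi$.
The sum of the $t$ permanents becomes a polynomial in $\xi$ of degree at most~$d$.
Its value at $-1$ is positive exactly when some $\varphi_i$ is satisfiable.
So it suffices to evaluate it at $\xi=0,\dots,d$.

For these $\xi$, each permanent counts the perfect matchings of a bipartite multigraph of size $s^{O(1)}$.
Replace each vertex of degree $\delta\ge1$ by a path on $2\delta-1$ vertices, with one of the old edges attached at each odd position.
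A perfect matching uses exactly one old edge at this path, and that edge determines the matching inside the path.
The number of perfect matchings is thus unchanged.
The new graphs are simple, bipartite with equal sides, and of maximum degree at most~$3$.
Adding isolated edges gives them a common size $n=s^{O(1)}$.
Hence $d+1$ instances of (b) decide whether some $\varphi_i$ is satisfiable.
\end{proof}

From here on, probabilities refer to a uniformly random repair.
A \emph{match} of $q$ in $\db$ is a valuation $\theta$ with $\theta(q)\subseteq\db$.
A set $W$ of matches is \emph{consistent} if $\bigcup_{\theta\in W}\theta(q)$ is consistent, and $W$ \emph{meets} the blocks that intersect this union.
By inclusion--exclusion,
\begin{equation}\label{eq:ie}
\Pr(\neg q)=\sum_{W\text{ consistent}}(-1)^{|W|}\prod_{B\text{ met by }W}\frac1{|B|}.
\end{equation}
We will vary block sizes and extract coefficients of~\eqref{eq:ie} by interpolation, in the manner of~\cite{V79b}.
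Blocks are enlarged with \emph{dummy} facts, whose non-key values are distinct constants used nowhere else.

\section{The Dichotomy}\label{sec:dichotomy}

As in~\cite[p.~156]{MW14}, an atom of $q$ is \emph{complex} if one of its non-key positions holds a constant or a variable that occurs at least twice in~$q$.
In a self-join-free query, no match sends a complex atom to a dummy fact.

\begin{definition}
Let $q\in\skBCQ$.
The \emph{key graph} of $q$ has the variables and constants of $q$ as vertices.
It has an edge $s\to v$ if some atom with key $s$ contains the variable $v\neq s$.
A variable is \emph{pinned} if it is reachable from a constant, and \emph{loose} otherwise.
Each weakly connected component of the subgraph induced by the loose variables defines a \emph{part} of~$q$, namely the set of atoms whose key lies in that component.
A part is \emph{hard} if it has two complex atoms with different keys.
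\begin{itemize}
\item A \emph{collision} is a pair of edges $x\to z$ and $y\to z$ such that $z$ is loose and $x$ is not reachable from~$y$.
\item A \emph{selector} is a pinned variable that occurs in a hard part.
\end{itemize}
\end{definition}

Every vertex counts as reachable from itself.
Note that all ancestors of a loose variable are loose variables, and that all atoms containing a given loose variable belong to one part.

\begin{example}
The following four queries are $\sharpP$-hard by~\cite{MW13}.
The queries $\{R(\ul{x},y),S(\ul{y},0)\}$ and $\{R(\ul{x},y),S(\ul{y},x)\}$ have no collision and no selector.
The query $\{R(\ul{x},z),S(\ul{y},z)\}$ has a collision.
The query $\{R(\ul{x},y),S(\ul{y},w),T(\ul{0},w)\}$ has the selector~$w$.
\qed
\end{example}

\begin{lemma}\label{lem:shape}
Let $C$ be a part of a query without collisions.
The graph on the loose variables of $C$ has a strong component $Z$ from which all of them are reachable.
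The loose variables of $C$ outside $Z$ induce a forest directed away from its roots, and these roots are exactly the variables of the forest that have an in-neighbor in~$Z$.
\end{lemma}
\begin{proof}
All in-neighbors of a loose variable lie in one strong component.
In a strong component with two or more vertices, every vertex has an in-neighbor inside the component, so no edge enters it.
Contracting the strong components therefore gives a weakly connected acyclic graph with in-degrees at most~$1$.
This is a rooted tree, and its nodes other than the root $Z$ are single variables.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $q\in\skBCQ$ have no collision and no selector.
Then $q$ is compressible if (i)~its key graph is acyclic and no key in $q$ is a constant, or (ii)~$q$ is self-join-free.
\end{lemma}
\begin{proof}
Given $\db$, let $K$ be the set of keys of its non-singleton blocks, so that $|K|\le\ell=\ell(\db)$.
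In messages, the elements of $K$ are renamed $1,\dots,|K|$.
Every probability is a multiple of $1/|\rset{\db}|$, and hence takes $O(\ell)$ bits.

\emph{Forests.}
Let $V$ be a set of variables that is closed under out-neighbors and induces a forest directed away from its roots.
For $v\in V$ and a constant~$b$, let $[v,b]$ be the event that some valuation with $v\mapsto b$ maps into the repair all atoms whose key is reachable from~$v$.
This event holds exactly when both
\begin{itemize}
\item the facts with key $b$ in the repair fit the atoms with key~$v$, thereby giving a value $b_u$ to each child $u$ of~$v$; and
\item all events $[u,b_u]$ hold.
\end{itemize}
Call $[v,b]$ \emph{basic} if $b\in K$.
A \emph{requirement} is either $\mathbf{false}$ or a possibly empty conjunction of basic events with distinct variables.
There are $\ell^{O(1)}$ requirements.
If $b\notin K$, the facts with key $b$ are the same in all repairs.
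By induction from the leaves, every $[v,b]$ therefore equals a requirement that can be computed in polynomial time and mentions only variables reachable from~$v$.

Now let $b\in K$.
A choice of one fact from each block with key $b$ turns every $[v,b]$ into a requirement on proper descendants of~$v$.
Call the tuple of these requirements, indexed by $v\in V$, the \emph{outcome} at~$b$.
There are $\ell^{O(1)}$ possible outcomes.
At most $|\bfS|$ blocks have key~$b$, so the distribution of the outcome can be computed by enumeration.
The outcomes at different elements of $K$ are independent, and together they determine all basic events, again by induction from the leaves.
We send their distributions, which takes $\ell^{O(1)}$ bits.
The oracle then knows the joint distribution of the basic events.

\emph{Case (i).}
All variables are loose and have at most one in-neighbor, so we can let $V$ contain all of them.
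The query holds exactly when, for every root~$v$, some event $[v,b]$ holds.
For every root, we also send the set of requirements that arise as $b$ ranges over the constants of~$\db$.
The oracle can now return $\Pr(q)$.

\emph{Case (ii).}
We first apply the usual rules for disjoint and independent events~\cite{DRS11,MW13}.
Let $A$ be the set of atoms outside all parts; its variables are the pinned ones.
Following paths from constants shows that a repair contains $\alpha(A)$ for at most one valuation~$\alpha$. Hence
$$\Pr(q)=\sum_{\alpha}\Pr(\alpha(A))\prod_{C\text{ a part}}\Pr(\alpha(C)),$$
where $\alpha$ ranges over the polynomially many matches of~$A$.

Suppose $C$ is not hard.
A non-complex atom only tests that a block exists.
So if $C$ has no complex atom, $\alpha(C)$ has the same truth value in all repairs.
Otherwise, let $x$ be the common key of its complex atoms.
The event that $\alpha(C)$ holds with $x\mapsto b$ depends only on the choices in blocks with key~$b$.
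These events are independent and their probabilities can be found by enumeration, so $\Pr(\alpha(C))$ is computable in polynomial time.

Suppose $C$ is hard. It has no pinned variable, so we need only the one number $\Pr(C)$.
Take $Z$ from Lemma~\ref{lem:shape}, let $V$ consist of the other variables of~$C$, and let $C_0$ be the set of atoms with key in~$Z$.
For a match $\theta$ of~$C_0$, put
$$P(\theta)=\{(x,\theta(x))\mid x\in Z,\ \theta(x)\in K\},$$
and let $\rho(\theta)$ be the requirement for the conjunction of the events $[v,\theta(v)]$ over all roots $v$ of~$V$.
Call $(P(\theta),\rho(\theta))$ the \emph{trace} of~$\theta$. There are $\ell^{O(1)}$ traces.
For each trace $\tau=(P,\rho)$ that occurs, let $E_\tau$ be the event that the repair contains $\theta(C_0)$ for some $\theta$ with this trace.
Then $C$ is the disjunction of the events $E_\tau\wedge\rho$.

Every variable of $C_0$ is reachable from every $x\in Z$ through atoms of~$C_0$.
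So two distinct matches of $C_0$ that agree on a variable of $Z$ never lie in the same repair.
Hence, if $P\neq\emptyset$, then $\Pr(E_\tau)$ is the sum of $\Pr(\theta(C_0))$ over the matches with trace~$\tau$.
If $P=\emptyset$, then $\Pr(E_\tau)=1$.
We send all occurring traces with these probabilities.

For the same reason, events $E_\tau$ with distinct traces and intersecting sets $P$ are disjoint.
Moreover, $E_\tau$ depends only on the $R$-blocks with key $b$ such that $(x,b)\in P$ and the $R$-atom has key~$x$.
As $q$ is self-join-free, events with pairwise disjoint sets $P$ are mutually independent, and the family of all $E_\tau$ is independent of the family of basic events.
The oracle thus knows the probability of every conjunction of events $E_\tau$, and hence their joint distribution.
It can therefore return $\Pr(C)$.
\end{proof}

In the next two proofs, an \emph{$F$-block} is a block with the relation name of the atom~$F$.

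\begin{lemma}\label{lem:collision}
Assume $\hyp$. A self-join-free query $q\in\skBCQ$ with a collision is not compressible.
\end{lemma}
\begin{proof}
Let $x\to z$ and $y\to z$ be a collision, witnessed by atoms $F$ and $F'$ with keys $x$ and~$y$.
Both atoms are complex.
Let $X$ be the set of variables from which $x$ is reachable.
Let $Y$ be the set of variables outside $X\cup\{z\}$ from which $z$ is reachable.
Since $y$ does not reach~$x$, we have $z\notin X$ and $y\in Y$.

Take an instance of Lemma~\ref{lem:source}(b).
We first turn it into a covering problem, using identifiers as in~\cite{DLS14}.
Let $r=1+\lceil\log t\rceil$, choose distinct $r$-element sets $c_1,\dots,c_t\subseteq[2r]$, and let $\Omega=[n]\cup([n]\times[2r])$.
For $j\in[n]$, let $\mathcal S_j$ contain, for every $i$ and every edge $(j,b)$ of~$G_i$, the set
$$\{b\}\ \cup\ \big(\{j\}\times c_i\big)\ \cup\ \big(\{j+1\}\times([2r]\setminus c_i)\big),$$
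where $n+1$ is read as~$1$.
A \emph{cover} is a choice of at most one set from each $\mathcal S_j$ whose union is~$\Omega$.
Each set has $|\Omega|/n$ elements, so a cover is the same as a choice of $n$ disjoint sets.
Disjointness means that all $n$ sets use the same $i$ and different~$b$.
Hence there are $\sum_i\PM(G_i)$ covers.

For $j\in[n]$, $S\in\mathcal S_j$, and $u\in S$, let $\theta_{j,S,u}$ send the variables of $X$ to~$u$, those of $Y$ to~$j$, the variable $z$ to $(j,S)$, and all other variables to~$0$.
Let $\db$ be the union of the sets $\theta_{j,S,u}(q)$. We make three observations.
\begin{itemize}
\item
Only atoms with key in $X\cup Y$ have non-singleton blocks.
Indeed, an atom with key outside $X$ has no variable of~$X$, and an atom with key outside $X\cup Y\cup\{z\}$ has no variable of that set.
\item
The $\theta_{j,S,u}$ are the only matches.
As $q$ is self-join-free, a match agrees on each atom with one of them.
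Paths from $X$ to $x$ stay in~$X$, so all of $X$ receives one value~$u$.
Paths from $Y$ to $z$ avoid~$X$, so all of $Y$ receives the first coordinate of the value $(j,S)$ of~$z$.
The atom $F$ enforces $u\in S$.
\item
A set of matches is consistent exactly when, among its members, $j$ determines $S$ and $u$ determines $(j,S)$.
Necessity follows from $F'$ and~$F$.
Sufficiency holds because the image of an atom with key in $Y$ depends only on $(j,S)$.
\end{itemize}
Obtain $\db_h$ by multiplying the size of every $F$-block by~$h$, using dummy facts.
A consistent set $W$ meets $|W|$ of the $F$-blocks.
So on $\db_h$, the sum~\eqref{eq:ie} is a polynomial in $1/h$ of degree at most~$|\Omega|$.
The consistent sets of size $|\Omega|$ correspond bijectively to the covers, and each meets all non-singleton blocks of~$\db$.
The coefficient of $h^{-|\Omega|}$ is therefore
$$(-1)^{|\Omega|}\cdot|\rset{\db}|^{-1}\cdot\sum_i\PM(G_i).$$
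It can be interpolated from $h=1,\dots,|\Omega|+1$.
Each of these databases has $O(|\Omega|)$ non-singleton blocks, of size polynomial in $n+t$, so $\ell(\db_h)$ is polynomial in $n+\log t$.
If $q$ were compressible, this would contradict Lemma~\ref{lem:source}(b).
\end{proof}

\begin{lemma}\label{lem:selector}
Assume $\hyp$. A self-join-free query $q\in\skBCQ$ with a selector is not compressible.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:collision}, we may suppose that $q$ has no collision.
Let the pinned variable $w$ occur in the atom $H$ of the hard part~$C$.
By Lemma~\ref{lem:shape}, at most one loose variable of $C$ lacks an in-neighbor.
So $C$ has a complex atom $F'$ whose key $y$ has an in-neighbor~$x$.
Let $F$ be an atom with key $x$ that contains~$y$; it is complex too.
Take an undirected spanning tree of the graph on the loose variables of $C$ that uses the edge $xy$.
Deleting this edge splits these variables into connected sets $X\ni x$ and $Y\ni y$.

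Take an instance of Lemma~\ref{lem:source}(b), discarding graphs without edges.
The \emph{name} of a left vertex $j$ in $G_i$ is the pair of $j$ and its set of neighbors in~$G_i$.
There are only $O(n^4)$ names, however large $t$ is.
For an edge $e=(j,b)$ of~$G_i$, define $\theta_{i,e}$ as follows.
Of the sets $X$ and~$Y$, the one containing the key of $H$ is sent to the name of $j$ in~$G_i$, and the other to~$b$.
The variable $w$ is sent to~$i$, and all remaining variables to~$0$.
Let $\db$ be the union of the sets $\theta_{i,e}(q)$.

The $\theta_{i,e}$ are the only matches.
Indeed, by connectivity, a match is constant on $X$ and on~$Y$.
By~$F$, the two values are a name and one of the neighbors that it lists.
By~$H$, this name occurs in~$G_i$, where $i$ is the value of~$w$.

Let $\beta$ be the number of atoms outside $C$ that contain $w$ and have a key other than~$w$.
As $w$ is pinned, $\beta\ge1$.
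Each of these atoms has one block, with one fact for each~$i$.
The other atoms outside $C$ have singleton blocks.
So have the non-complex atoms of~$C$: their non-key variables occur only once in~$q$, so they are loose, differ from $x$ and~$y$, and lie on the same side as the key.

Let $M=|\db|$ and $h,h'\ge M$.
With dummy facts, enlarge all $F$-blocks to size~$h$, all $F'$-blocks to size~$h'$, and all blocks of the other complex atoms of $C$ to size~$M$.
Let $\gamma$ be the number of those other atoms.
Since $\beta\ge1$, a nonempty consistent set $W$ is a set of edges of a single~$G_i$.
By~$F$, no two of these edges share their endpoint on the side of~$X$.
Thus $W$ meets $|W|$ of the $F$-blocks, and one $F'$-block for each vertex that it covers on the side of~$Y$.
So~\eqref{eq:ie} is a polynomial in $1/h$ and $1/h'$, of degree at most $n$ in each, and only perfect matchings contribute to $(hh')^{-n}$.
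Every perfect matching of a $G_i$ is consistent, because its edges give different keys to each atom of $C$ and agree outside~$C$.
The coefficient of $(hh')^{-n}$ is therefore
$$(-1)^n\,t^{-\beta}M^{-n\gamma}\sum_i\PM(G_i).$$
It can be interpolated from $M\le h,h'\le M+n$.
These databases have $O(n^4)$ non-singleton blocks, of size polynomial in $n+t$.
We conclude as in Lemma~\ref{lem:collision}.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Assume $\hyp$. Let $q\in\skBCQ$ be minimal.
Suppose that $q$ is self-join-free, or that its key graph is acyclic and none of its keys is a constant.
Then $q$ is compressible if and only if it has no collision and no selector.
\end{theorem}
\begin{proof}
The implication $\impliedby$ is Lemma~\ref{lem:upper}.
For $\implies$, let $q$ be compressible.
By~\eqref{eq:chain} and Lemma~\ref{lem:invariant}, so is~$q'$.
By Lemmas~\ref{lem:collision} and~\ref{lem:selector}, $q'$ has no collision and no selector.
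These notions ignore relation names, so the same holds for~$q$.
\end{proof}

The proof of $\implies$ applies to every minimal query in $\skBCQ$.
The converse does not extend that far, as the next section shows.
We leave open the classification of queries that combine self-joins with cycles or with constant keys.

\section{The Self-Joins}\label{sec:selfjoins}

\begin{example}\label{ex:q2}
Let $q_2=\{R(\ul{x},y,u,z),\ R(\ul{y},v,x,z)\}$.
If we read the non-key positions as successor, predecessor, and label, then $q_2$ asks for two adjacent cells of a doubly linked list that have the same label.
The query is minimal: mapping both atoms to one would identify $x$ and~$y$, and neither atom repeats its key.
The only variable with two in-neighbors is~$z$, and these in-neighbors $x$ and $y$ reach each other.
So there is no collision and no selector, and $q_2'$ is compressible by Lemma~\ref{lem:upper}.
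\qed
\end{example}

\begin{lemma}\label{lem:q2}
Assume $\hyp$. The query $q_2$ is not compressible.
\end{lemma}
\begin{proof}
Take an instance of Lemma~\ref{lem:source}(a).
In every~$G_i$, delete the edges that enter $1$ or leave~$n$, and then add auxiliary edges $0\to1$ and $n\to0$.
For $D\in[n+1]$ and $h\ge h_0=t(n+1)^3$, let $\db_{D,h}$ contain the fact
$$R(\ul{a},b,c,(i,d))$$
for all $i\in[t]$, $d\in[D]$, $a\in[n]$, and edges $c\to a\to b$ of~$G_i$.
Add dummy facts until every $a\in[n]$ has a block of size~$h$.

A match consists of two facts $R(\ul{a},b,\cdot,\lambda)$ and $R(\ul{b},\cdot,a,\lambda)$, and we view it as an edge $a\to b$.
Since $a$ and $b$ are keys, neither fact is a dummy and the edge is not auxiliary.
A consistent set $W$ uses at most one fact per key, and this fact names one successor, one predecessor, and one label.
Hence the matches in $W$ are distinct edges that form vertex-disjoint paths and cycles, and each of these pieces carries a single label $(i,d)$.
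The value $d$ can be chosen freely for each piece.
If $\kappa(W)$ and $\nu(W)$ are the numbers of pieces and of vertices, then~\eqref{eq:ie} becomes
$$\Pr(\neg q_2)=\sum_W(-1)^{|W|}D^{\kappa(W)}h^{-\nu(W)},$$
where $W$ ranges over the consistent sets for $D=1$.

The sets contributing to $Dh^{-n}$ have one piece, which visits all of~$[n]$.
No edge of this piece enters $1$ or leaves~$n$, so it is a Hamiltonian path from $1$ to $n$ in some~$G_i$.
Conversely, $i$ and such a path determine all $n$ facts, since the predecessor of $1$ and the successor of $n$ must be~$0$.
So the coefficient of $Dh^{-n}$ is $(-1)^{n-1}$ times the total number of these paths in $G_1,\dots,G_t$.
It can be interpolated from $D\in[n+1]$ and $h_0\le h\le h_0+n$.
As $\ell(\db_{D,h})=2+n\log h$, compressibility of $q_2$ would contradict Lemma~\ref{lem:source}(a).
\end{proof}

For $d\ge2$, let $p_d=\{E(\ul{e},x_1,\dots,x_d),\ R(\ul{x_1},0),\dots,R(\ul{x_d},0)\}$.

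\begin{lemma}\label{lem:pd}
Every $\CQA{p_d}$ is $\sharpP$-hard, $p_d$ is compressible, and $p_d\le p_{d+1}$.
If $\hyp$, then $\CQA{p_d}$ has no oracle algorithm of cost $O(\ell^c)$ with $c<d-1$.
\end{lemma}
\begin{proof}
Compressibility follows from Lemma~\ref{lem:upper}(i).
Repeating the last value of every $E$-fact shows $p_d\le p_{d+1}$.

Given a $d$-uniform hypergraph on~$[n]$, create one $E$-fact with its own key for each hyperedge, and the facts $R(\ul{a},0),\dots,R(\ul{a},h)$ for each $a\in[n]$.
A repair falsifies $p_d$ exactly when the vertices with a nonzero value form a vertex cover.
So there are $\sum_V h^{|V|}$ falsifying repairs, where $V$ ranges over the vertex covers.
For $d=2$ and $h=1$, computing this number is $\sharpP$-hard~\cite{V79b}, and hardness passes to all~$p_d$.

The values $h=1,\dots,n+1$ reveal the least size of a vertex cover, and have $\ell=O(n\log n)$.
Cost $O(\ell^c)$ for $p_d$ thus gives cost $O(n^{c+1}\log^c n)$ for vertex cover in $d$-uniform hypergraphs.
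By~\cite{DvM14}, if $\hyp$, the latter problem has no oracle algorithm of cost $O(n^{d-\varepsilon})$ for any $\varepsilon>0$.
\end{proof}

We can now answer the remaining half of our question.

\begin{theorem}
Assume $\hyp$.
The minimal, constant-free query $q_2\in\skBCQ$ satisfies $q_2\not\le q_2'$.
Moreover, the queries $q\in\skBCQ$ for which $\CQA{q}$ is $\sharpP$-hard fall into infinitely many $\le$-equivalence classes.
\end{theorem}
\begin{proof}
The query $q_2'$ is compressible by Example~\ref{ex:q2}, and $q_2$ is not by Lemma~\ref{lem:q2}.
Lemma~\ref{lem:invariant} gives $q_2\not\le q_2'$.
By Lemma~\ref{lem:pd}, each $\CQA{p_d}$ is $\sharpP$-hard and has an oracle algorithm of cost $O(\ell^c)$ for some $c$ depending on~$d$.
Lemmas~\ref{lem:invariant} and~\ref{lem:pd} then give $p_{d'}\not\le p_d$ for all $d'>c+1$.
So infinitely many steps of the chain $p_2\le p_3\le\cdots$ are strict.
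\end{proof}

\end{document}
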